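\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}[1]{\mathbb{E}\{#1\}}
\newcommand{\C}{\mathcal{C}}

\title{Mean Square Stabilization of Vector LTI Systems over Average Power Constrained Lossy Channels without a Feedback Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a vector LTI system, whose state is observed by the encoder, can be mean square stabilized over a channel with a random gain, additive noise and a bound on the expected input power in each slot. The gain and the noise are i.i.d.\ over time, and may have any law with a finite moment of some positive order. The decoder may know the gain fully, partly or not at all. In every dimension, stabilization is possible if and only if the sum of the logarithms of the unstable eigenvalue magnitudes is below the Shannon capacity, and the probability of a zero gain times the squared spectral radius is below one. The scheme needs no feedback link and tolerates exogenous disturbances with bounded second moments. It relies on rare inputs of large amplitude. For the Gaussian channel with packet losses known to the decoder, the region strictly contains the two-dimensional region of Xu, Mo and Xie, whose converse uses a power bound conditioned on each channel history. The result extends to finite-state Markov channels whose state is known to the decoder.
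\end{abstract}

\section{Introduction}

A control loop closed over a wireless link has to cope with fading and noise on a limited power budget. Fast fading may leave no time to estimate the channel, and a simple sensor may have no receiver for acknowledgments. It is therefore useful to know which plants can be stabilized over such a link, and how the answer depends on the information at its two ends.

For the AWGN channel, \cite{Braslavsky,Freudenberg} show that the Shannon capacity is the threshold for mean square stabilization. For fading without noise, \cite{Elia} finds the threshold of linear controllers. The two effects are combined in \cite{XXX15}, with a decoder that knows the gain and a noiseless feedback link. For packet losses, Xu, Mo and Xie \cite{XMX} design a scheduler for two-dimensional systems that meets the necessary condition stated in \cite{XXX15}. General i.i.d.\ fading and Markov fading are studied in \cite{XMXX17,XXX18}, and \cite{Su} adapts the power to the current gain. Higher dimensions and general fading are posed as further problems in \cite{XMX}, and removal of the feedback link is posed in \cite{XXX15}.

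The closest results come from anytime information theory. Sahai and Mitter \cite{SM1,SM2} characterize moment stabilization under bounded disturbances by the anytime capacity, which is seldom known explicitly. Sahai and Xu \cite{SX} show that the average power constrained AWGN channel with known erasures and noiseless feedback has the same anytime reliability at all rates below capacity, fixed by the erasure probability. A two-state fading channel with feedback is treated in \cite{SAM}. For known erasures, Gaussian noise, feedback and bounded disturbances, the region obtained below is thus essentially a consequence of \cite{SX,SM2}. For discrete channels with feedback and Gaussian disturbances, \cite{Yuksel} shows that the Shannon capacity governs asymptotic mean stationarity, and obtains finite second moments under further conditions on the error exponents.

Without knowledge of the gain, the decoder cannot be sure that a packet was lost. Without a feedback link, and with unbounded disturbances, the encoder cannot be sure of what was decoded. A scheme in which both ends update a common estimate is then hard to keep synchronized. In this paper, we propose a scheme that keeps no such estimate. Each round carries a complete description of the state, and the size of a large state is written in the order of magnitude of the channel input. Under the expected power constraint stated in \cite{XMX}, this gives a necessary and sufficient condition in every dimension, for i.i.d.\ gains and noises with a finite moment of some order, and for any side information at the decoder. It also shows that the conditions of \cite[Theorem 2]{XMX} are not necessary under that constraint. At high SNR, their region can be exceeded with neither loss information nor a feedback link.

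Section II gives the model and some standard facts. Section III presents the scheme and the main theorem. Section IV treats Markov channels, and Section V concludes.

\section{Problem Formulation and Preliminaries}

Consider the system
\begin{equation}\label{plant}
x_{t+1}=Ax_t+Bu_t+w_t
\end{equation}
with state $x_t\in\mathbb{R}^N$, any number of inputs, and $(A,B)$ stabilizable. As in \cite{XMX}, stable modes are left out, so that the eigenvalues satisfy $\rho:=|\lambda_1|\ge\dots\ge|\lambda_N|\ge1$ and $(A,B)$ is controllable. Complex eigenvalues and Jordan blocks are allowed. The channel is
\begin{equation}\label{channel}
r_t=\gamma_ts_t+n_t,
\end{equation}
where $s_t,r_t$ are real scalars or vectors and $\gamma_t$ is a real scalar or matrix. The decoder observes $y_t=(r_t,c_t)$. The side information $c_t$ may be $\gamma_t$, a noisy estimate of it, or a constant.

The triples $(\gamma_t,n_t,c_t)$ are i.i.d.\ with a known law, and are independent of $(x_0,w_0,w_1,\ldots)$. With $X_t=\|\gamma_t\|+|n_t|$, we assume that
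\begin{equation}\label{moment}
\E{X_t^\kappa}\le\mu\quad\text{for some }\kappa>0,\ 1\le\mu<\infty .
\end{equation}
The loss probability is $\epsilon=\Pr(\gamma_t=0)$. For a given $P>0$, the input must satisfy the constraint stated in \cite{XMX},
\begin{equation}\label{power}
\E{|s_t|^2}\le P\quad\text{for every }t.
\end{equation}
The Shannon capacity $\C(P)$, in nats, is the supremum of $I(s_t;y_t)$ over inputs that satisfy \eqref{power} and are independent of $(\gamma_t,n_t,c_t)$.

The control $u_t$ is a function of $y^t=(y_0,\ldots,y_t)$. The input $s_t$ is a function of $x_0,\ldots,x_t$ and of independent private random variables, which the decoder does not see. An encoder \emph{with a feedback link} may also use all past channel outputs and triples. Without the link, it learns about the decoder only through the plant. We consider two problems.

\begin{itemize}
\item[(P1)] Let $w_t=0$, and let $x_0$ be Gaussian with zero mean and covariance $\Sigma>0$. Find an encoder/decoder pair that satisfies \eqref{power} and $\lim_{t\to\infty}\E{x_tx_t'}=0$.
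\item[(P2)] Given $\sigma>0$, find one pair that satisfies \eqref{power} and $\sup_t\E{|x_t|^2}<\infty$ for every joint law of $(x_0,w_0,w_1,\ldots)$ with $\E{|x_0|^2}\le\sigma^2$ and $\E{|w_t|^2}\le\sigma^2$.
\end{itemize}

The problem of \cite{XMX} is (P1) with a feedback link, $c_t=\gamma_t\in\{0,1\}$, and independent scalar Gaussian noise of variance $\sigma_n^2$. Put $\delta=\sigma_n^2/(\sigma_n^2+P)$. For real $A=\mathrm{diag}(\lambda_1,\lambda_2)$ with $|\lambda_1|>|\lambda_2|>1$, the conditions of \cite[Theorem 2]{XMX} are
\begin{equation}\label{old}
\begin{aligned}
\ln|\lambda_1|&<-\tfrac12\ln(\epsilon+(1-\epsilon)\delta),\\
\ln|\lambda_1\lambda_2|&<-\ln(\epsilon+(1-\epsilon)\sqrt\delta).
\end{aligned}
\end{equation}

The next lemma collects the standard facts that we use. Write $\Pi(x|y)=(2\pi e)^{-1}e^{2h(x|y)/N}$, where $h$ is differential entropy.

\begin{lemma}\label{facts}
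(a) If $0\le R<\C(P)$, some finitely supported input has power less than $P$ and mutual information greater than $R$; see \cite[Ch.~7]{Gallager}.

(b) \cite{Shannon} Draw $m$ words independently from the input law of a channel, and let $\imath$ be the information density. Decode to the unique word with $\imath>g$, if there is one. Averaged over the draw, each word has error probability at most $\Pr(\imath\le g)+me^{-g}$.

(c) If $\E{|x|^2}<\infty$, then $\Pi(x|y)\le\E{|x|^2}/N$. If also $w\sim\mathcal N(0,\sigma_w^2I)$ is independent of $(x,y)$, then $\Pi(x+w|y)\ge\Pi(x|y)+\sigma_w^2$; see \cite[Ch.~2]{EK}.
\end{lemma}

Part (a) holds for any channel, for the following reason. Let $\C_f$ be the capacity over finitely supported inputs, which is concave and nondecreasing with $\C_f(0)=0$. The information $I(s;y)$ is the supremum of $I([s];y)$ over finite quantizations $[s]$. Draw one representative of each cell from the conditional law of $s$. Convexity of information in the channel and Jensen's inequality give $I([s];y)\le\C_f(\E{|s|^2})$. Hence $\C_f=\C$, and concavity allows the power to be lowered slightly.

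\section{Power Switching Scheme for $N$-dimensional Systems}

The scheme uses a code near capacity while the state is in a large ball, and a high power code outside it. Spending power on rare events is the idea behind \cite{SX,SAM}, and emergency modes triggered by a large state appear in \cite{Sahai,KPRS}. Geometrically spaced amplitudes are familiar from noncoherent communication \cite{LM}. What is needed here is a single code for infinitely many scales whose power grows slowly with the scale, and which very rarely overestimates it.

\subsection{Encoder and Decoder Design}

The code has length $L$. A message is a pair $(\ell,i)$, with a level $\ell\in\{0,1,2,\ldots\}$ and an index $1\le i\le m=\lfloor e^{RL}\rfloor$. The design parameters are integers $J$ and $d$, a number $M>1$ and a unit vector $v$.

At level $0$, each index has a list of $L^2$ low power words. The encoder draws $\omega$ uniformly from $\{1,\ldots,L^2\}$ and sends the $\omega$-th word of list $i$. The lists spread the power evenly over the slots, whatever the message.

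For the other levels, take words $b(1),\ldots,b(m)\in\{1,\ldots,J\}^L$, any two of which agree in fewer than $d$ positions. The encoder sends
\begin{equation}\label{loud}
s_t=M^{J(\ell-1)+b_t(i)}\,v,\qquad t=1,\ldots,L .
\end{equation}

The decoder forms a \emph{reading} in each slot. The reading is $0$ if $|r_t|<M^{1/2}$, and otherwise it is the integer $j\ge1$ with $M^{j-1/2}\le|r_t|<M^{j+1/2}$. A message with $\ell\ge1$ is \emph{supported} if its exponents in \eqref{loud} equal the readings in at least $2d$ slots. The output $(\hat\ell,\hat i)$ is the first supported message in lexicographic order. If none is supported, then $\hat\ell=0$, and $\hat i$ is given by the decoder of the low power words.

The following lemma is proved in the appendix.

\begin{lemma}\label{code}
Let $0<R<\C(P)$, $\epsilon<\bar\epsilon<1$ and $\alpha>0$. There are constants $P_0<P$ and $\Gamma>0$, and a sequence $p_L\to0$, such that for all large $L$ the code can be chosen with the following properties for every message $(\ell,i)$.
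\begin{itemize}
\item[(i)] If $\ell=0$, then $\E{|s_t|^2}\le P_0$ in each slot, and the error probability is at most $p_L$.
\item[(ii)] If $\ell\ge1$, then $|s_t|^2\le e^{\Gamma\ell}$, and the error probability is at most $\bar\epsilon^L$.
\item[(iii)] For each value of $\omega$ and each integer $a\ge1$, $\Pr(\hat\ell\ge\ell+a)\le e^{-\alpha La}$.
\end{itemize}
\end{lemma}

\subsection{Scheduler and Controller Design}

Suppose that
\begin{equation}\label{main}
\ln|\det A|<\C(P),\qquad\epsilon\rho^2<1 .
\end{equation}
Choose $\tau>0$ and $R$ such that
\[
\ln|\det A|+2N\tau<R<\C(P),\quad
\bar\epsilon:=\rho^{-2}e^{-5\tau}>\epsilon ,
\]
and apply Lemma \ref{code} with $\alpha=2\tau-\ln\bar\epsilon$.

Let $F=A^{L+N}$ and $\mathcal E=\{Fz:|z|\le1\}$. Gelfand's formula gives $\|F\|=\rho^Le^{o(L)}$ and $1+\|F^{-1}\|=e^{o(L)}$. Take a maximal subset of $\mathcal E$ with pairwise distances greater than $e^{-2\tau L}$. The balls of radius $e^{-2\tau L}/2$ about its points are disjoint and lie in $(1+\|F^{-1}\|)\mathcal E$. By comparing volumes, the subset has at most
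\[
(2e^{2\tau L})^N(1+\|F^{-1}\|)^N|\det F|\le m
\]
points for large $L$. Repeating points if necessary, we obtain $q_1,\ldots,q_m\in\mathcal E$ such that every point of $\mathcal E$ is within $e^{-2\tau L}$ of one of them. The radius $K$ in Algorithm 1 will be chosen after $L$.

\begin{center}
\begin{tabular}{p{0.45\textwidth}}
\hline
\textbf{Algorithm 1}: Power Switching Scheme\\
\hline
\begin{itemize}
\item Round $k$ starts at $t_k=k(L+N)$. The encoder computes $z_k=x_{t_k}/K$ and the least integer $\ell_k\ge0$ with $|z_k|\le e^{\tau L\ell_k}$.
\item It finds the point $q_{i_k}$ nearest to $e^{-\tau L\ell_k}Fz_k$, and sends $(\ell_k,i_k)$ in the first $L$ slots with a fresh $\omega$. The control is zero in these slots.
\item In the last $N$ slots the encoder is silent. The controller applies the inputs of least norm that contribute $-Ke^{\tau L\hat\ell_k}q_{\hat i_k}$ to $x_{t_{k+1}}$.
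\item Both ends discard their data and start round $k+1$.
\end{itemize}\\
\hline
\end{tabular}
\end{center}

The sampled closed loop is
\begin{equation}\label{loop}
z_{k+1}=\xi_k+\tilde w_k,\qquad
\xi_k=Fz_k-e^{\tau L\hat\ell_k}q_{\hat i_k},
\end{equation}
where $\tilde w_k$ collects the disturbances of the round. In (P2), Minkowski's inequality shows that $\E{|z_0|^2}$ and $\E{|\tilde w_k|^2}$ are at most
\[
D:=\frac{\sigma^2}{K^2}\Big(\sum_{j=0}^{L+N-1}\|A^j\|\Big)^2 .
\]

\subsection{Stability Results}

\begin{theorem}\label{thm1}
Consider the system \eqref{plant} and the i.i.d.\ channel \eqref{channel}, with the moment assumption \eqref{moment} and the power constraint \eqref{power}. Each of (P1) and (P2) is solvable if and only if \eqref{main} holds. This is true both with and without a feedback link. In (P1), the encoder can be deterministic and the convergence exponential.
\end{theorem}

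We first bound the error left by one round.

\begin{lemma}\label{round}
Under \eqref{main}, for all large $L$ and every $K>0$,
\[
\E{|\xi_k|^2\mid z_k}\le
\begin{cases}
2e^{-2\tau L}|z_k|^2,&|z_k|>1,\\
8\|F\|^2,&|z_k|\le1 .
\end{cases}
\]
\end{lemma}

\begin{proof}
The channel in round $k$ is independent of $z_k$. Condition on $z_k$ and drop the index $k$. Correct decoding gives $|\xi|\le e^{\tau L(\ell-2)}$, and in every case
\[
|\xi|\le2\|F\|e^{\tau L\max(\ell,\hat\ell)} .
\]
Take $L$ with $\bar\epsilon^L\le1/2$. By property (iii) and the choice of $\alpha$,
\[
\E{e^{2\tau L(\hat\ell-\ell)}1_{\{\hat\ell>\ell\}}}
\le\sum_{a\ge1}\bar\epsilon^{aL}\le2\bar\epsilon^L .
\]
For $\ell=0$ this gives $\E{|\xi|^2}\le4\|F\|^2(1+2\bar\epsilon^L)\le8\|F\|^2$. For $\ell\ge1$, use (ii) for the errors with $\hat\ell\le\ell$ to get
\[
\E{|\xi|^2}\le e^{2\tau L\ell}\big(e^{-4\tau L}+12\|F\|^2\bar\epsilon^L\big).
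\]
Since $\|F\|^2\bar\epsilon^L=e^{-5\tau L+o(L)}$, the bracket is at most $2e^{-4\tau L}$ for large $L$. Finally, $e^{\tau L\ell}<e^{\tau L}|z|$ by the minimality of $\ell$.
\end{proof}

\begin{remark}
Lemma \ref{round} will bound the second moment of $z_k$, but only by a quantity that may be exponential in $L$. That is too weak to control the power. Because $\Gamma$ does not depend on $L$, the power is governed by a moment of order $1/L$, and one decoding error changes this moment by a bounded factor on average. It is then enough that $p_L\to0$, at any speed. This is why every rate below capacity can be used.
\end{remark}

\textit{Proof of Theorem \ref{thm1}:} We prove sufficiency without the feedback link and necessity with it.

\emph{1) Boundedness in (P2).} Assume \eqref{main}. Take $L$ large enough for the preceding lemmas, with $e^{\tau L}\ge8$ and $\beta:=\Gamma/(\tau L)\le1$. From \eqref{loop} and Lemma \ref{round},
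\[
\E{|z_{k+1}|^2}\le4e^{-2\tau L}\E{|z_k|^2}+16\|F\|^2+2D .
\]
Thus $z_k$ and $\xi_k$ have bounded second moments. The controls of round $k$ are fixed linear functions of $Fz_k-\xi_k$, and the rounds have a fixed length. Hence $u_t$ and $x_t$ also have bounded second moments.

\emph{2) The power constraint.} Define $U(z)=|z|^\beta1_{\{|z|>1\}}$. Then $U(z)\le|z|^2$. Since $|z+\tilde z|\le2\max(|z|,|\tilde z|)$, we also have $U(z+\tilde z)\le U(2z)+U(2\tilde z)$. Therefore
\begin{equation}\label{U1}
\E{U(z_{k+1})}\le\E{U(2\xi_k)}+4D .
\end{equation}
On $\{|z_k|>1\}$, Jensen's inequality and Lemma \ref{round} give
\begin{align}
\E{U(2\xi_k)\mid z_k}&\le(8e^{-2\tau L}|z_k|^2)^{\beta/2}\nonumber\\
&\le e^{-\Gamma/2}U(z_k).\label{U2}
\end{align}
On $\{|z_k|\le1\}$, correct decoding gives $|2\xi_k|\le1$, so that $U(2\xi_k)=0$. The event that $\ell_k=0$ and decoding fails has probability at most $p_L$. The Cauchy--Schwarz and Jensen inequalities, with Lemma \ref{round}, yield
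\begin{equation}\label{U3}
\E{U(2\xi_k)1_{\{|z_k|\le1\}}}\le\sqrt{p_L}\,(32\|F\|^2)^{\beta/2}=:\phi_L .
\end{equation}
As $L\to\infty$, the factor $(32\|F\|^2)^{\beta/2}$ tends to $\rho^{\Gamma/\tau}$. Hence $\phi_L\to0$. Combining \eqref{U1}--\eqref{U3} with $\E{U(z_0)}\le D$, we obtain
\[
\sup_k\E{U(z_k)}\le\frac{\phi_L+4D}{1-e^{-\Gamma/2}} .
\]
If $\ell_k\ge1$, then $|s_t|^2\le e^{\Gamma\ell_k}\le e^\Gamma U(z_k)$ throughout round $k$. Thus, for every $t$,
\begin{equation}\label{total}
\E{|s_t|^2}\le P_0+e^\Gamma\,\frac{\phi_L+4D}{1-e^{-\Gamma/2}} .
\end{equation}
The constants $P_0<P$ and $\Gamma$ depend on neither $L$ nor $K$. Choose $L$ to make $\phi_L$ small, and then $K$ to make $D$ small. This gives \eqref{power}, and (P2) is solved.

\emph{3) Convergence in (P1).} Choose $\chi>1$ such that $\chi A$ still satisfies \eqref{main}. The variables $\chi^tx_t$ and $\chi^tu_t$ obey \eqref{plant} with the matrices $(\chi A,\chi B)$. Applying Steps 1 and 2 to them, with $\sigma^2=\mathrm{tr}\,\Sigma$, gives $\E{|x_t|^2}=O(\chi^{-2t})$.

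The randomization can be removed round by round, in the manner of \cite{DWW}. In (P1), $z_k$ is an invertible linear image of $x_0$ plus a random vector with countably many values. Its law therefore has no atoms. Split the set of values of $z_k$ that produce the message $(0,i)$ into $L^2$ Borel sets of equal probability, and let $\omega$ name the set that contains $z_k$. Given the message, $\omega$ is uniform and independent of the channel in that round. Property (i) was used only conditionally on the message, and (iii) holds for each $\omega$. All the estimates above remain valid.

\emph{4) Necessity of $\ln|\det A|<\C(P)$.} We use the entropy power method of \cite{NE,Freudenberg}, with the entropy averaged over the channel history. In (P2), take $x_0,w_0,w_1,\ldots$ independent with law $\mathcal N(0,\sigma_w^2I)$, where $\sigma_w^2=\sigma^2/N$. In (P1), put $\sigma_w=0$. Suppose that a pair solves the problem and that $\C(P)\le\ln|\det A|$.

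The triple at time $t$ is independent of $(x_t,y^{t-1},s_t)$. Hence
\begin{equation}\label{info}
I(x_t;y_t\mid y^{t-1})\le I(s_t;y_t)\le\C(P).
\end{equation}
Let $\Pi_t=\Pi(x_t|y^{t-1})$. Since $u_t$ is a function of $y^t$, \eqref{info} gives
\[
\Pi(Ax_t+Bu_t|y^t)\ge e^{2(\ln|\det A|-\C(P))/N}\,\Pi_t\ge\Pi_t .
\]
Thus $\Pi_{t+1}\ge\Pi_t+\sigma_w^2$, where Lemma \ref{facts}(c) is used in (P2). It follows that $\E{|x_t|^2}\ge N(\Pi_0+t\sigma_w^2)$ with $\Pi_0>0$. This is a contradiction in both problems.

\emph{5) Necessity of $\epsilon\rho^2<1$.} Keep the laws of Step 4, and condition on all channel triples and private variables. In (P1), if $\gamma_0=\dots=\gamma_{t-1}=0$, the controls $u_0,\ldots,u_{t-1}$ do not depend on $x_0$. Hence
\[
\E{|x_t|^2}\ge\epsilon^t\,\mathrm{tr}(A^t\Sigma(A^t)')
\ge\lambda_{\min}(\Sigma)(\epsilon\rho^2)^t .
\]
In (P2), let $0\le j<t$. If the $j$ gains preceding time $t$ are zero, these controls do not depend on $w_{t-1-j}$. The terms $A^jw_{t-1-j}$ for all such $j$ are conditionally independent of each other and of the rest of $x_t$. Hence
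\[
\E{|x_t|^2}\ge\sigma_w^2\sum_{j=0}^{t-1}(\epsilon\rho^2)^j .
\]
Both problems therefore require $\epsilon\rho^2<1$. \hfill$\blacksquare$

When $\epsilon=0$, the Shannon capacity alone is the threshold. This covers non-Gaussian additive noise satisfying \eqref{moment}, and Rayleigh fading unknown to both ends. For the channel of \cite{XMX}, we obtain the following.

\begin{corollary}\label{cor}
Let $\gamma_t\in\{0,1\}$ with $0<\epsilon<1$, and let the noise be scalar, Gaussian and independent of $\gamma_t$. If the decoder knows $\gamma_t$, each of (P1) and (P2) is solvable if and only if
\begin{equation}\label{new}
\ln|\lambda_1|<-\tfrac12\ln\epsilon,\quad
\sum_{i=1}^N\ln|\lambda_i|<-\tfrac{1-\epsilon}{2}\ln\delta .
\end{equation}
For $N=2$, this region strictly contains \eqref{old}. If the decoder has no side information, \eqref{new} is sufficient once the binary entropy $H_b(\epsilon)$ is subtracted from its second bound. No feedback link is needed in either case.
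\end{corollary}

\begin{proof}
For $c_t=\gamma_t$, a Gaussian input gives $\C(P)=-\frac{1-\epsilon}{2}\ln\delta$. Both bounds in \eqref{new} exceed those in \eqref{old}. For the second, this follows from $\epsilon+(1-\epsilon)\sqrt\delta>\delta^{(1-\epsilon)/2}$, which is the weighted AM--GM inequality. Without side information, use $I(s_t;r_t)\ge I(s_t;r_t,\gamma_t)-H_b(\epsilon)$.
\end{proof}

\begin{remark}
The necessity of \eqref{old} is taken in \cite{XMX} from \cite{XXX15}. The proof there bounds the information in a slot, \emph{given each realization of the past}, by the capacity at power $P$. That step is justified if the power is at most $P$ conditionally on every past, but it does not follow from \eqref{power}. Our results neither contradict nor improve \cite{XMX} under that stronger constraint.

The difference is already visible for a scalar linear scheme. Take $\epsilon=1/2$ and $P=\sigma_n^2=1$. Send the normalized estimation error with power $3/2$ after a loss and $1/2$ after a reception, so that \eqref{power} holds. The mean square error in estimating $x_0$ decays at the spectral radius of
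$\frac12\left[\begin{smallmatrix}1&2/5\\1&2/3\end{smallmatrix}\right]$,
which is $(25+\sqrt{385})/60<0.744$. Constant power gives $\epsilon+(1-\epsilon)\delta=0.75$.
\end{remark}

\subsection{An Example}

Let $N=2$, $\epsilon=0.1$, $P=99$ and $\sigma_n^2=1$. The upper bounds on the eigenvalues, rounded to three decimals, are listed below. The last row is the sufficient condition of Corollary \ref{cor}.

\begin{center}
\begin{tabular}{lcc}
\hline
&$\ln|\lambda_1|$&$\ln|\lambda_1\lambda_2|$\\
\hline
\eqref{old}: losses known, with link&1.108&1.661\\
Losses known, no link&1.151&2.072\\
Losses unknown, no link&1.151&1.747\\
\hline
\end{tabular}
\end{center}

The plant $A=\mathrm{diag}(3.1,1.8)$, $B=[1\ \ 1]'$ has $\ln|\lambda_1|\approx1.131$ and $\ln|\lambda_1\lambda_2|\approx1.719$. It violates both inequalities in \eqref{old}. It can nevertheless be stabilized under \eqref{power} with neither loss information nor a feedback link.

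\section{Power Switching Scheme for Markov Channels}

Let $\{\theta_t\}_{t\ge-1}$ be a stationary irreducible Markov chain on $\{1,\ldots,S\}$, with transition matrix $Q$ and stationary law $\pi$. Given the chain, the triples $(\gamma_t,n_t,c_t)$ are independent. The law of each depends only on $\theta_t$ and satisfies \eqref{moment}. The chain and the triples are independent of $(x_0,w_0,w_1,\ldots)$. The decoder now observes $y_t=(r_t,c_t,\theta_t)$, although it need not know the gain within a state. A feedback link, if present, also returns the past states.

Let $\C_j$ be the capacity function of the channel from $s_t$ to $y_t$ given $\theta_{t-1}=j$, and define
\[
\C_*(P)=\sup\Big\{\sum_j\pi_j\C_j(P_j):P_j\ge0,\ \sum_j\pi_jP_j\le P\Big\}.
\]
This is the capacity formula for state feedback with unit delay \cite{Viswanathan}. Let $\Lambda$ be diagonal with entries $\Pr(\gamma_t=0\mid\theta_t=j)$, and let $\epsilon_*$ be the spectral radius of $Q\Lambda$.

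\subsection{Encoder and Controller Design}

To reach $\C_*(P)$, the encoder uses the previous channel state. The controller signals it through the plant, an idea taken from \cite{SM1}. Algorithm 1 is changed in two places.

First, fix $\bar u$ with $|B\bar u|=1$. In the first $L$ slots of a round, the controller applies $u_t=K\theta_t\bar u$. In the last $N$ slots it also cancels the known effect of these inputs, so that \eqref{loop} is unchanged. The encoder rounds $(B\bar u)'(x_{t+1}-Ax_t)/K$ to the nearest state $\check\theta_t$.

Second, each letter of a low power word becomes a table with one entry per state. The encoder sends the entry for $\check\theta_{t-1}$, except in the first slot of the round, where it sends zero. The words \eqref{loud} are used as before.

\subsection{Stability Results}

\begin{theorem}\label{thm2}
For the Markov channel above, with its state known to the decoder and under \eqref{power}, each of (P1) and (P2) is solvable if and only if
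\[
\ln|\det A|<\C_*(P),\qquad\epsilon_*\rho^2<1 .
\]
This is true both with and without a feedback link, private randomization of the encoder being allowed.
\end{theorem}

The proof uses the following version of Lemma \ref{code}, which is also proved in the appendix.

\begin{lemma}\label{codeM}
Replace $\C$ and $\epsilon$ by $\C_*$ and $\epsilon_*$, and suppose that the encoder knows $\theta_{t-1}$. Then Lemma \ref{code} holds conditionally on each value of the state preceding the word, with the power bound in (i) changed as follows. There are constants $\bar P_j$ with $\sum_j\pi_j\bar P_j=P_0<P$ such that, in each slot, the entries for state $j$ have average power at most $\bar P_j$ over each list. Property (iii) holds whichever table entries are sent.
\end{lemma}

\textit{Proof of Theorem \ref{thm2}:} Choose the parameters as in Section III-B, using $\C_*$ and $\epsilon_*$. Given $\theta_{t_k-1}$, the channel in round $k$ is independent of $z_k$. Lemma \ref{round} uses only (ii) and (iii), so it still holds. The signaling inputs are bounded, and Step 1 of the previous proof follows.

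For Step 2, first consider an encoder that is told the true states during round $k$. The variable $\omega$ is independent of $(z_k,\theta_{t-1})$, and $\theta_{t-1}$ has law $\pi$. Hence
\[
\E{|s_t|^21_{\{\ell_k=0\}}}\le\E{\bar P_{\theta_{t-1}}}=P_0 .
\]
The actual encoder acts in the same way unless $|w_t|\ge K/2$ in one of the first $L$ slots. This has probability at most $\psi=4L\sigma^2/K^2$. Thus \eqref{U3} and \eqref{total} hold with $p_L+\psi$ in place of $p_L$ and $P_0+a_0^2\psi$ in place of $P_0$, where $a_0$ bounds the norms of the table entries. Since $K$ is chosen after $L$, these changes can be made arbitrarily small. This solves (P2), and the scaling in Step 3 solves (P1).

For necessity, give $\theta_{-1}$ to the decoder. Conditionally on $\theta_{t-1}$, the state and the triple at time $t$ are independent of $(x_t,y^{t-1},s_t)$. With $P_j=\E{|s_t|^2\mid\theta_{t-1}=j}$, inequality \eqref{info} becomes
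\[
I(x_t;y_t\mid y^{t-1})\le\sum_j\pi_j\C_j(P_j)\le\C_*(P),
\]
and Step 4 applies. A run of $j$ zero gains has probability $\pi'(Q\Lambda)^j\mathbf 1\ge(\min_i\pi_i)\epsilon_*^j$, because the entries of a nonnegative matrix sum to at least its spectral radius. Step 5 applies with this bound in place of $\epsilon^j$. \hfill$\blacksquare$

\begin{remark}
For Markov packet losses known to the decoder and independent Gaussian noise, label the states by $\gamma_t\in\{0,1\}$. Then $\epsilon_*=Q_{00}$ and $\C_j(P_j)=\frac12Q_{j1}\ln(1+P_j/\sigma_n^2)$, so $\C_*(P)$ is found by water-filling over two states.
\end{remark}

\section{Conclusions}

Under a bound on the expected power in each slot, two quantities decide mean square stabilizability over the i.i.d.\ and Markov channels considered here: the capacity, and the decay rate of the probability of a run of losses. A feedback link does not enlarge the region, and exogenous disturbances with bounded second moments do not reduce it when boundedness is the goal. The scheme uses inputs of unbounded amplitude, and its round length and state bound may be very large. Peak constraints, the optimal quadratic cost and Markov states hidden from the decoder are not treated.

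\section*{Appendix}

\textit{Proof of Lemma \ref{code}:}

\emph{1) Low power words.} By Lemma \ref{facts}(a), choose a finitely supported law $\nu$ with power $P_\nu<P$ and information $I_\nu>R$. Put $P_0=(P_\nu+P)/2$, and let $a_0\ge1$ bound the norms of its letters. Draw $2m$ lists of $L^2$ words, with all letters i.i.d.\ according to $\nu$. Use the decoder of Lemma \ref{facts}(b) with $g=L(R+I_\nu)/2$. By the law of large numbers, the error probability of each word, averaged over the draw, is at most some positive $p_L'\to0$.

Call a list bad if its average error probability exceeds $\sqrt{p_L'}$, or if its average power exceeds $P_0$ in some slot. By the Markov and Chebyshev inequalities, a list is bad with probability at most
\[
\sqrt{p_L'}+L\,\frac{a_0^4}{L^2(P_0-P_\nu)^2},
\]
which is below $1/2$ for large $L$. Some draw therefore has $m$ good lists, and we keep these. The low power decoder returns the index of the list containing the decoded word. It returns $1$ if decoding fails or that list was discarded.

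\emph{2) High power words.} The kernel of a nonzero matrix has measure zero on the unit sphere. By Fubini's theorem, some unit vector $v$ satisfies $\Pr(\gamma_tv=0)=\epsilon$. Let $Z$ count the slots with $\gamma_tv\ne0$.

Choose $\zeta\in(0,1)$ with $\tilde\epsilon:=\epsilon+(1-\epsilon)\zeta<\bar\epsilon$. Then choose $\eta\in(0,1/3)$ with $\zeta^{-3\eta}\tilde\epsilon<\bar\epsilon$, and put $d=\lceil\eta L\rceil$. For large $L$,
\begin{equation}\label{few}
\Pr(Z<3d)\le\zeta^{-3d}\E{\zeta^Z}\le\zeta^{-3d}\tilde\epsilon^L\le\tfrac12\bar\epsilon^L .
\end{equation}
Fix an integer $J$ with $J^\eta\ge2e^R$. At most $2^LJ^{L-d}$ words agree with a given word in $d$ or more positions. Greedy selection, as in the Gilbert--Varshamov bound, gives at least $J^d2^{-L}\ge m$ words $b(i)$ as required. Different levels use disjoint ranges of exponents. Thus the exponent sequences of any two distinct messages of positive level agree in fewer than $d$ slots.

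\emph{3) Choice of $M$.} Call slot $t$ irregular if $X_t>M^{1/4}$ or $0<|\gamma_tv|<M^{-1/4}$. The probability $p(M)$ of this event tends to zero as $M\to\infty$. Fix $M>\max(16,a_0^4)$ such that
\begin{equation}\label{M}
p(M)^\eta\le\bar\epsilon/4,\qquad(\mu M^{-\kappa/4})^\eta\le e^{-\alpha}/2 .
\end{equation}
Neither $J$ nor $M$ depends on $L$, and the power bound in (ii) holds with $\Gamma=2J\ln M$. A union bound over sets of $d$ slots gives
\begin{equation}\label{irr}
\Pr(d\text{ or more irregular slots})\le2^Lp(M)^d\le\tfrac12\bar\epsilon^L .
\end{equation}

\emph{4) Error probabilities.} Consider a regular slot. If a low power letter is sent, then $|r_t|\le a_0X_t<M^{1/2}$, and the reading is $0$. If $M^jv$ is sent with $j\ge1$ and $\gamma_tv=0$, the reading is also $0$. If $M^jv$ is sent and $\gamma_tv\ne0$, then
\[
M^{j-1/2}\le M^{j-1/4}-M^{1/4}\le|r_t|\le M^{j+1/4},
\]
and the reading is $j$.

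Suppose that fewer than $d$ slots are irregular. A wrong message of positive level matches the readings in fewer than $d$ regular slots and fewer than $d$ irregular ones, so it is not supported. If $\ell=0$, the low power decoder is therefore used. With \eqref{irr}, this proves (i) for $p_L=\sqrt{p_L'}+\bar\epsilon^L/2$. If $\ell\ge1$ and $Z\ge3d$, the true message matches at least $2d$ readings and is decoded. Now \eqref{few} and \eqref{irr} prove (ii).

\emph{5) Overestimation of the level.} Every letter sent at level $\ell\ge0$ has norm at most $a_0M^{J\ell}$, so $|r_t|\le a_0M^{J\ell}X_t$. If $\hat\ell\ge\ell+a$, at least $2d$ slots have $|r_t|\ge M^{J(\ell+a-1)+1/2}$. In these slots,
\[
X_t\ge M^{J(a-1)+1/4}\ge M^{a/4}.
\]
By \eqref{moment}, independence and \eqref{M}, this has probability at most
\[
2^L(\mu M^{-\kappa a/4})^d\le2^L(\mu M^{-\kappa/4})^{ad}\le e^{-\alpha La}.
\]
This proves (iii). \hfill$\blacksquare$

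\textit{Proof of Lemma \ref{codeM}:} Apply Lemma \ref{facts}(a) to the channels that define the $\C_j$, and use the zero input in states that are assigned no rate. This gives finitely supported laws $\nu_j$, with powers $P_j$ and informations $I_j$, such that
\[
\sum_j\pi_jP_j<P,\qquad I_*:=\sum_j\pi_jI_j>R .
\]
Choose $\bar P_j>P_j$ with $\sum_j\pi_j\bar P_j<P$. Draw all table entries independently, those for state $j$ from $\nu_j$.

The decoder knows which entries are used in slots $2,\ldots,L$. Given the state sequence, the channel and the random input have product laws, and Lemma \ref{facts}(b) applies with $g=L(R+I_*)/2$. From every initial state, the frequency of the transition $(j,j')$ tends to $\pi_jQ_{jj'}$. The law of large numbers for each type of transition then gives $\imath/L\to I_*$ in probability. Select the lists as in Step 1 of the preceding proof, summing the error probability over the $S$ initial states and applying Chebyshev's inequality to each of the at most $LS$ pairs of a slot and a state.

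Choose $v$ for all states at once. Given the preceding state $j$, the expectation of $\zeta^Z$ is the $j$-th entry of
\[
\big(Q(\Lambda+\zeta(I-\Lambda))\big)^L\mathbf 1 .
\]
The spectral radius of $Q(\Lambda+\zeta(I-\Lambda))$ tends to $\epsilon_*$ as $\zeta\to0$. For small $\zeta$ it is below some $\tilde\epsilon<\bar\epsilon$, so $\E{\zeta^Z}\le\tilde\epsilon^L$ for large $L$. Choosing $\eta$ as before gives \eqref{few}. Finally, take $p(M)$ and $\mu$ to be the maxima over the states. The slots are independent given the chain, so Steps 3--5 hold unchanged. Step 5 uses only the bound $a_0$ on the entries, which proves the last claim. \hfill$\blacksquare$

\end{document}
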